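# Optimal Control of MDPs with Temporal Logic Constraints and Many Surveillance Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite Markov decision processes with non-negative costs that must almost surely satisfy a Linear Temporal Logic formula containing $k$ surveillance tasks. Each task is rated by its expected average cost per cycle. For $k=1$, Svoreňová, Černá and Belta constructed an optimal strategy. We extend their theorem to every $k$, with no recurrence assumption and no lower bound on how often a task is served. We determine the set of achievable cost vectors exactly and show that each is achieved by a lottery over at most $k$ deterministic strategies. We then analyze the complexity for rational data, in terms of the size of the product with an automaton for the formula. If the tasks share one cost function, the set can be approximated within a factor $1+\epsilon$ in time polynomial in this size, $k$ and $\log(1/\epsilon)$. With separate cost functions, there is a fully polynomial approximation scheme for each fixed $k$, while minimizing the sum of the cycle costs is NP-hard for $k=2$ and $\exists\mathbb R$-complete for unbounded $k$.

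## I. Introduction

A Markov decision process (MDP) describes a system whose response to a control input is random. The model is standard both in optimal control [18] and in verification [3]. The first field usually asks for a strategy of least expected cost. The second asks for one that meets a specification, written for instance in Linear Temporal Logic (LTL).

Persistent missions call for both. A robot that inspects a site indefinitely must obey its operating rules and should spend little per inspection. This is measured by the average expected cumulative cost per surveillance cycle (ACPC). Ding et al. [11] studied the minimization of the ACPC under an almost-sure LTL constraint and gave a solution that is optimal under additional conditions. Svoreňová, Černá and Belta [20], using ideas from [7], constructed an optimal strategy in general.

Their theorem concerns one surveillance task. A robot that serves several sites has a cycle cost for each, and these costs compete. They do not combine into a single ACPC, because their denominators differ. Nor are they determined by limit frequencies: an optimal strategy may have to serve a task with frequency zero while keeping its cost per cycle finite.

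Our main contribution is a solution for any number of tasks. Theorem 1 describes all achievable ACPC vectors and gives optimal strategies. Its case $k=1$ contains the theorem of [20]. Theorem 2 gives approximation algorithms that are polynomial in the size of the product MDP when the cost function is shared or $k$ is fixed. Theorem 3 shows that, unless $\mathrm P=\mathrm{NP}$, neither algorithm extends to the general case.

The closest work besides [20] falls into three groups.

- A single ratio can be optimized by linear programming [10], [21]. Chen et al. [9] obtain stationary $\epsilon$-optimal strategies for one ratio under temporal constraints. We do not regard polynomial time for $k=1$ as new.
- Several averages *per stage* can be treated by linear programming [6], [8], also under LTL constraints [14]. This is the case in which all denominators count stages.
- Basset et al. [4] give $\epsilon$-optimal strategies for several ratios, even in games. They use almost-sure bounds or ratios of expectations, with denominators that grow linearly. Such objectives reduce to averages per stage. Section V shows that this reduction fails for the ACPC.

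We know of no earlier exact solution for several expected ratios with different denominators.

Section II fixes notation and Section III states the problem. Section IV contains the solution and its complexity. Section V works through an example.

## II. Preliminaries

Vectors are compared coordinatewise, and $v+\epsilon$ adds $\epsilon$ to every coordinate. We write $\mathbb R_+=[0,\infty)$.

### A. MDP Control

**Definition 1.** An *MDP* $\mathcal M$ has a finite set of states, labeled with sets of atomic propositions, and an initial state $s_{init}$. Each state has a finite non-empty set of enabled actions. A *pair* $e=(s,\alpha)$ is a state with an enabled action. It has a successor distribution $\mathbf P(e,\cdot)$ and costs $g_1(e),\dots,g_k(e)\in\mathbb R_+$.

A *strategy* maps each history $s_0\alpha_0\dots s_n$ to a distribution on the actions enabled in $s_n$. It is *deterministic* if it never randomizes, and *stationary* if it depends only on $s_n$. A *lottery* draws one of finitely many strategies at the start and follows it. By conditioning on the history, a lottery is again a strategy.

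**Definition 2.** An *end component* (EC) is a non-empty set $\mathcal N$ of pairs such that all successors of its pairs lie in its set of states $S_{\mathcal N}$ and the induced graph is strongly connected. A *flow* on $\mathcal N$ is a vector $x\in\mathbb R_+^{\mathcal N}$ with
$$x(s):=\sum_\alpha x(s,\alpha)=\sum_{e\in\mathcal N}x(e)\mathbf P(e,s)\qquad(s\in S_{\mathcal N}).$$
We call $x(s)$ the *mass* of $s$. The flow is *positive* if all its entries are positive.

A stationary strategy in $\mathcal N$ that gives every pair positive probability induces an irreducible Markov chain. Its stationary distribution on pairs is a positive flow and depends continuously on the strategy. Up to scaling, every positive flow $x$ arises in this way, from the probabilities $x(s,\alpha)/x(s)$.

We use two standard facts [3], [10]. Under any strategy, the pairs used infinitely often almost surely form an EC. If a set can be reached almost surely from a state, then a deterministic stationary strategy reaches it in finite expected time.

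### B. Linear Temporal Logic

We use LTL with its usual semantics [3]. The formula $\mathbf{GF}\,\pi$ says that $\pi$ holds infinitely often. Every formula $\phi$ has an equivalent deterministic Rabin automaton of at most doubly exponential size. Let $\mathcal P$ be the reachable part of the product of $\mathcal M$ with this automaton. It inherits labels and costs, and its strategies correspond to those of $\mathcal M$.

**Definition 3.** An EC of $\mathcal P$ is *accepting* (an AEC) if, for some Rabin pair $(B,G)$, it avoids $B$ and meets $G$. A *maximal* AEC (MAEC) is maximal among the AECs for one Rabin pair.

There are polynomially many MAECs, they can be computed in polynomial time, and every AEC lies in one of them. A strategy satisfies $\phi$ almost surely if and only if the pairs used infinitely often almost surely form an AEC [3]. We call such a strategy *correct*.

## III. Problem Formulation

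The specification has the form
$$\phi=\varphi\wedge\mathbf{GF}\,\pi_1\wedge\dots\wedge\mathbf{GF}\,\pi_k,$$
where $\varphi$ is any LTL formula and the $\pi_i$ are atomic propositions. Task $i$ completes a cycle whenever $\pi_i$ holds. A run that eventually stays in an AEC and visits all its states infinitely often satisfies $\phi$. Therefore
$$\text{every AEC contains a state labeled }\pi_i,\text{ for each }i.\tag{1}$$

We use nothing about the automaton except (1) and the facts following Definition 3. For $\varphi=true$ we may thus take $\mathcal P=\mathcal M$ and call an EC accepting if it contains every label $\pi_i$.

Put $c_i(s,\alpha)=1$ if $\pi_i$ holds in $s$, and $c_i(s,\alpha)=0$ otherwise. With $e_t=(s_t,\alpha_t)$, define
$$G^i_n=\sum_{t<n}g_i(e_t),\qquad \sharp^i_n=1+\sum_{t<n}c_i(e_t),\qquad R^i_n=\frac{G^i_n}{\sharp^i_n},$$
and $R_n=(R^1_n,\dots,R^k_n)$. As in [20], the ACPC of task $i$ under a strategy $C$ is
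$$V_i(C)=\limsup_{n\to\infty}E^C[R^i_n].$$
A strategy *achieves* $v\in\mathbb R_+^k$ if it is correct and $V(C)\le v$. Let $\mathcal V$ be the set of achievable vectors.

**Problem 1.** Determine $\mathcal V$. Given weights $w_i\ge0$ and bounds $b_i\in[0,\infty]$, find a correct strategy that minimizes $\sum_iw_iV_i(C)$ subject to $V(C)\le b$.

We assume that $w_i>0$ or $b_i<\infty$ for each $i$, since any other task can be moved into $\varphi$. The problem of [20] is the case $k=1$, $b_1=\infty$. The cost is *shared* if $g_1=\dots=g_k$, as when every cycle is measured in time or in fuel.

## IV. Solution

As in [20], our strategies first move to an MAEC and then play in rounds. We describe the possible distributions of the MAEC in Section IV-A and the vectors available inside it in Section IV-B. Section IV-C attains these vectors, and Section IV-D combines the parts.

### A. Reaching the MAECs

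Give each state of each MAEC $\mathcal N$ an extra action, *commit to $\mathcal N$*, which stops the process. As in multi-objective reachability [12], consider the system
$$\sum_\alpha y(s,\alpha)+\sum_{\mathcal N:\,s\in S_{\mathcal N}}z(s,\mathcal N)=\mathbf 1[s=s_{init}]+\sum_ey(e)\mathbf P(e,s),\qquad y,z\ge0,\tag{2}$$
with one equation for each state of $\mathcal P$. Let $\mathcal Q$ be the set of vectors $q$ with $q_{\mathcal N}=\sum_sz(s,\mathcal N)$ for some solution of (2). The *law* of a strategy that commits almost surely is the distribution of the chosen MAEC. Let $\mathcal Q_0$ be the finite set of laws of the deterministic stationary strategies that commit almost surely.

**Proposition 1.** The set $\mathcal Q$ contains the law of every strategy that commits in finite expected time, and $\mathcal Q=\operatorname{conv}\mathcal Q_0$.

*Proof.* The expected numbers of uses of the actions solve (2). This gives the first claim and $\operatorname{conv}\mathcal Q_0\subseteq\mathcal Q$.

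Summing (2) gives $\sum z=1$. Hence all recession directions have $z=0$, and it suffices to consider vertices. At a vertex, let $U$ be the set of states where the left side of (2) is positive. The columns of the positive variables are linearly independent and vanish outside the rows in $U$. Each state in $U$ has a positive variable, so it has exactly one.

These variables define a deterministic stationary strategy that stays in $U$ until it commits. If $T$ is its substochastic transition matrix on $U$, the columns form the invertible matrix $I-T^\top$. So the strategy commits in finite expected time, and the vertex is its vector of expected counts. ∎

### B. ACPC vectors of an MAEC

For a positive flow $x$ on an AEC, put
$$r(x)=\Big(\frac{g_1\cdot x}{c_1\cdot x},\dots,\frac{g_k\cdot x}{c_k\cdot x}\Big).$$
The denominators are positive by (1).

**Definition 4.** For an MAEC $\mathcal N$, let $\mathcal R_{\mathcal N}$ be the closure of the set of all $v$ such that $v\ge r(x)$ for some positive flow $x$ on $\mathcal N$.

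This set is non-empty, closed and upward closed, but need not be convex. The closure allows tasks to be served on different time scales. The following test finds these scales one at a time.

**Algorithm 1** (input: $\mathcal N$ and $v\in\mathbb R_+^k$).

1. Set $J=\{1,\dots,k\}$.
2. Find a flow $x$ on $\mathcal N$ such that
$$g_i\cdot x\le v_i\,(c_i\cdot x)\quad(i\in J),\qquad\sum_{i\in J}c_i\cdot x=1.\tag{3}$$
 If there is none, reject.
3. Delete from $J$ every $i$ with $c_i\cdot x>0$. Accept if $J=\emptyset$, and otherwise return to step 2.

**Proposition 2.** Algorithm 1 solves at most $k$ linear programs, and it accepts if and only if $v\in\mathcal R_{\mathcal N}$.

*Proof.* Every successful iteration deletes a task.

Let $v\in\mathcal R_{\mathcal N}$ and $J\ne\emptyset$. Take positive flows $x^n$ with $r(x^n)\le v+1/n$, scaled so that $\sum_{i\in J}c_i\cdot x^n=1$. The vectors $(g_i\cdot x^n,c_i\cdot x^n)_{i\in J}$ are bounded. They lie in a linear image of the cone of flows, which is polyhedral and hence closed. Any limit point therefore comes from a flow satisfying (3). So the algorithm never rejects.

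Conversely, suppose that it accepts after finding $x^1,\dots,x^m$. Let $x^{m+1}$ be any positive flow, and put $x_\delta=\sum_{l=1}^{m+1}\delta^lx^l$. Suppose that task $i$ is deleted in iteration $j$. For $l<j$ we have $c_i\cdot x^l=0$, and then $g_i\cdot x^l=0$ by (3). Thus
$$\lim_{\delta\downarrow0}r_i(x_\delta)=\frac{g_i\cdot x^j}{c_i\cdot x^j}\le v_i.$$
Since $x_\delta$ is positive, $v\in\mathcal R_{\mathcal N}$. ∎

Next we show that no strategy does better than these sets allow. It is classical that the counts of pairs up to time $n$ are within $o(n)$ of a flow. That says nothing about a task served $o(n)$ times. We need a flow that matches every unbounded count with small *relative* error.

The tool is the Markov chain tree theorem [2]. In an irreducible finite chain, the stationary probability of $s$ is proportional to the sum, over spanning trees directed towards $s$, of the products of their transition probabilities. It implies the following bound, of the kind studied by O'Cinneide [16]. If two irreducible chains on $m$ states have the same zero entries and their other entries agree within a factor $\theta\ge1$, then their stationary probabilities agree within a factor $\theta^{2m}$.

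**Proposition 3.** For every correct strategy there is a random MAEC $\mathbf N$, determined by the run, with the following properties.

(a) Almost surely, for every $\epsilon>0$, we have $(1+\epsilon)R_n\in\mathcal R_{\mathbf N}$ for all large $n$.

(b) The distribution of $\mathbf N$ belongs to $\mathcal Q$.

*Proof.* Almost surely the pairs used infinitely often form an AEC $\mathcal E$. Fix for each AEC an MAEC containing it, and let $\mathbf N$ be the one assigned to $\mathcal E$. The outcomes of successive uses of a pair can be realized as an i.i.d. sequence. So, almost surely, the empirical successor distribution of each $e\in\mathcal E$ tends to $\mathbf P(e,\cdot)$.

(a) Fix such a run and a time $t_0$ from which it uses only pairs of $\mathcal E$. Extend its segment from $t_0$ to $n$ to a closed walk by appending a shortest path in $\mathcal E$. In this walk, let $X_n(s)$, $X_n(e)$ and $X_n(e,s')$ count the departures from $s$, the uses of $e$, and the uses of $e$ followed by $s'$. These differ from the counts of the run by bounded amounts. Hence $X_n(e)\to\infty$ for $e\in\mathcal E$, and
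$$\frac{X_n(e,s')}{X_n(e)\mathbf P(e,s')}\to1\qquad\text{whenever }\mathbf P(e,s')>0.\tag{4}$$

Define two stochastic matrices on $S_{\mathcal E}$:
$$\hat T_n(s,s')=\sum_\alpha\frac{X_n((s,\alpha),s')}{X_n(s)},\qquad T_n(s,s')=\sum_\alpha\frac{X_n(s,\alpha)}{X_n(s)}\,\mathbf P((s,\alpha),s').$$
For large $n$ they are irreducible and have the same zero entries. By (4), the ratios of their other entries tend to 1.

Since the walk is closed, $(X_n(s))_s$ is invariant for $\hat T_n$. Let $\mu_n$ be the invariant measure of $T_n$ with the same total mass. The tree theorem gives $\mu_n(s)/X_n(s)\to1$ for every $s$. Therefore
$$x_n(s,\alpha)=\mu_n(s)\,\frac{X_n(s,\alpha)}{X_n(s)}$$
is a positive flow on $\mathcal E$, and $x_n(e)/X_n(e)\to1$ for all $e\in\mathcal E$.

Costs are non-negative, so $G^i_n\ge(1-o(1))\,g_i\cdot x_n$. By (1), $c_i\cdot x_n\to\infty$, so $\sharp^i_n=(1+o(1))\,c_i\cdot x_n$. Thus $(1+\epsilon)R_n\ge r(x_n)$ for large $n$. Finally, $r(x_n)\in\mathcal R_{\mathbf N}$, as one sees by adding to $x_n$ a vanishing multiple of a positive flow on $\mathbf N$.

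(b) Let $p_n(\mathcal N)$ be the conditional probability of $\mathbf N=\mathcal N$ given the first $n$ steps. Follow the strategy for $n$ steps. Then commit to each $\mathcal N$ containing $s_n$ with probability $p_n(\mathcal N)$. With the remaining probability, reach some MAEC in finite expected time and commit there. This is possible because the strategy is correct.

The resulting law $q^n$ lies in $\mathcal Q$. The run eventually stays in $\mathbf N$, so Lévy's zero–one law gives
$$p_n(\mathcal N)\,\mathbf 1[s_n\in S_{\mathcal N}]\to\mathbf 1[\mathbf N=\mathcal N]\quad\text{almost surely.}$$
Hence $\liminf_nq^n_{\mathcal N}\ge\Pr(\mathbf N=\mathcal N)$ for every $\mathcal N$. Each $q^n$ is a probability vector, so $q^n$ tends to the distribution of $\mathbf N$. The set $\mathcal Q$ is closed. ∎

### C. Attaining a vector with almost-sure acceptance

We play in rounds, as in [7], [20], but change the flow from round to round. Randomization is replaced by round-robin choices, a device used for constrained MDPs by Ross [19]. The ratios $R^i_n$ need not be bounded, so we also prove an integrable bound on them.

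**Proposition 4.** For each $v\in\mathcal R_{\mathcal N}$ there are a deterministic strategy $C_{\mathcal N,v}$ in $\mathcal N$ and a constant $K$ as follows. Start the strategy after any history of length $t_0$ that ends in $S_{\mathcal N}$. Then, almost surely, it uses every pair of $\mathcal N$ infinitely often and $\limsup_nR^i_n\le v_i$ for all $i$. Moreover, conditionally on the history,
$$E\big[\sup_nR^i_n\big]\le K(1+t_0).$$

*Proof.* For each $j\ge1$ choose a positive flow $x^j$ with $r_i(x^j)<v_i+1/j$ for all $i$. By continuity, we may assume that the proportions $x^j(s,\alpha)/x^j(s)$ are rational. At each state, fix a cyclic list of actions with these proportions. Let $C^j$ take the next action on the list at each visit.

The state and the positions in the lists form a finite Markov chain. In each recurrent class, the long-run frequencies of pairs form a flow with the prescribed proportions. By irreducibility of the corresponding stationary strategy, this flow is $x^j$ scaled to total mass 1. So the function
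$$f_{ij}=g_i-(v_i+1/j)\,c_i$$
has the same mean $-\mu_{ij}<0$ in every recurrent class.

Consequently the Poisson equation $f_{ij}+\mu_{ij}=h-Th$ has a solution, where $T$ is the transition matrix of the chain [18]. The sum of $f_{ij}$ over $n$ steps is then $-\mu_{ij}n$, plus a martingale with bounded increments, plus a bounded term. By Azuma's inequality, the expected positive parts of these sums are summable over $n$. Hence there is $B_j\ge1$ such that under $C^j$, for all $i$ and all starting states,
$$E\Big[\sup_{n\ge0}\sum_{t<n}f_{ij}(e_t)\Big]\le B_j.$$

In round $j$, the strategy $C_{\mathcal N,v}$ plays $C^j$ until every pair of $\mathcal N$ has been used at least $l_j=\lceil2^jB_{j+1}\rceil$ times in that round. Each round ends almost surely, so every pair is used infinitely often.

Fix $i$. Let $Z_0=t_0\max g_i$. For $j\ge1$, let $Z_j\ge0$ be the largest sum of $f_{ij}$ over a prefix of round $j$, so that $E[Z_j]\le B_j$. Write $j(t)$ for the round at time $t$, with $j(t)=1$ for $t<t_0$. Then
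$$R^i_n\le\frac1{\sharp^i_n}\sum_{t<n}\Big(v_i+\frac1{j(t)}\Big)c_i(e_t)+\sum_{j=0}^{j(n)}\frac{Z_j}{\sharp^i_n}.\tag{5}$$
The first term is at most $v_i+1$. It tends to $v_i$, because $j(t)\to\infty$ and $\sharp^i_n\to\infty$.

For $2\le j\le j(n)$, (1) gives $\sharp^i_n\ge l_{j-1}$. The second sum in (5) is therefore dominated, term by term, by
$$Z_0+Z_1+\sum_{j\ge2}Z_j/l_{j-1}.$$
This series has expectation at most $Z_0+B_1+1$, which proves the integrable bound. In particular it is almost surely finite. Each term $Z_j/\sharp^i_n$ tends to zero, so the second sum tends to zero by dominated convergence. ∎

### D. Optimal strategies for $\mathcal P$

**Theorem 1.** A correct strategy exists if and only if $\mathcal Q\neq\emptyset$. In that case the following hold for every $k$ and all non-negative costs.

(a) The set of achievable vectors is closed and convex, and
$$\mathcal V=\bigcup_{q\in\mathcal Q}\ \sum_{\mathcal N}q_{\mathcal N}\operatorname{conv}\mathcal R_{\mathcal N}.\tag{6}$$

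(b) Every $v\in\mathcal V$ is achieved by a lottery over at most $k$ deterministic correct strategies.

(c) Problem 1 has an optimal strategy whenever it is feasible. If all $b_i=\infty$, a deterministic strategy is optimal.

(d) For $v\in\mathbb R_+^k$, the largest probability with which a correct strategy ensures $\limsup_nR^i_n\le v_i$ for all $i$ simultaneously is
$$\max_{q\in\mathcal Q}\sum_{\mathcal N:\,v\in\mathcal R_{\mathcal N}}q_{\mathcal N}.$$
A deterministic strategy attains it.

*Proof.* Put
$$\mathcal D=\bigcup_{q\in\mathcal Q_0}\sum_{\mathcal N}q_{\mathcal N}\mathcal R_{\mathcal N}.$$
Given a point $\sum q_{\mathcal N}v_{\mathcal N}$ of $\mathcal D$, follow a deterministic stationary strategy with law $q$. When it would commit to $\mathcal N$, switch to $C_{\mathcal N,v_{\mathcal N}}$. The switching time has finite mean. By Proposition 4, the resulting deterministic strategy $C$ is correct and $\sup_nR^i_n$ is integrable. The reverse Fatou lemma gives
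$$V_i(C)\le E\big[\limsup_nR^i_n\big]\le\sum_{\mathcal N}q_{\mathcal N}v_{\mathcal N,i}.$$
Thus deterministic strategies achieve all of $\mathcal D$, and lotteries achieve all of $\operatorname{conv}\mathcal D$. With Propositions 1 and 3(b), this also proves the first sentence of the theorem.

(a) The right side of (6) is convex and contains $\mathcal D$. It lies in $\operatorname{conv}\mathcal D$, because $\mathcal Q=\operatorname{conv}\mathcal Q_0$ and convex hulls commute with Minkowski sums. So it equals $\operatorname{conv}\mathcal D$.

We show that this set is closed. A finite Minkowski sum of closed subsets of $\mathbb R_+^k$ is closed, so $\mathcal D$ is closed. It is also upward closed. By Carathéodory's theorem, it suffices to consider a limit $v$ of convex combinations $\sum_{j=0}^k\lambda^n_ju^n_j$ with $u^n_j\in\mathcal D$. Pass to a subsequence with $\lambda^n\to\lambda$. If $\lambda_j>0$, then $u^n_j$ is bounded, and we may assume that it tends to some $u_j\in\mathcal D$. Then $v\ge\sum_{\lambda_j>0}\lambda_ju_j$, so $v\in\operatorname{conv}\mathcal D$.

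Now let any strategy achieve $v$. Let $\mathbf N$ be as in Proposition 3, with distribution $q\in\mathcal Q$, and fix $\epsilon>0$. For large $n$ we have $E[R_n]\le v+\epsilon$, and each event
$$F_{\mathcal N}=\{\mathbf N=\mathcal N,\ (1+\epsilon)R_n\in\mathcal R_{\mathcal N}\}$$
has probability at least $q_{\mathcal N}/(1+\epsilon)$. The vector $R_n$ takes finitely many values. So for $q_{\mathcal N}>0$, the point $u_{\mathcal N}=(1+\epsilon)E[R_n\mid F_{\mathcal N}]$ lies in $\operatorname{conv}\mathcal R_{\mathcal N}$. The events are disjoint and $R_n\ge0$, hence
$$\sum_{q_{\mathcal N}>0}q_{\mathcal N}u_{\mathcal N}\le(1+\epsilon)^2E[R_n]\le(1+\epsilon)^2(v+\epsilon).$$
The last vector therefore lies in $\operatorname{conv}\mathcal D$. Letting $\epsilon\to0$ gives $v\in\operatorname{conv}\mathcal D$.

(b) Write $v$ as a convex combination of affinely independent points of $\mathcal D$. If there are $k+1$ of them, decrease all coordinates of $v$ equally until the boundary of their simplex is reached. The resulting point is at most $v$ and is a combination of at most $k$ points.

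(c) If the objective is infinite for all feasible strategies, there is nothing to prove. Otherwise the set $\{v\in\mathcal V:v\le b,\ w\cdot v\le a\}$ is non-empty for some finite $a$. It is compact, so the minimum is attained. If all $b_i=\infty$, write a minimizer as a convex combination of points of $\mathcal D$. One of these points is also a minimizer.

(d) On the event in question, Proposition 3(a) gives $(1+\epsilon)(v+\epsilon)\in\mathcal R_{\mathbf N}$ for every $\epsilon>0$, almost surely. So $v\in\mathcal R_{\mathbf N}$, which proves the upper bound. The maximum is attained at some $q\in\mathcal Q_0$. Use the strategy from the start of the proof, with $v_{\mathcal N}=v$ when $v\in\mathcal R_{\mathcal N}$ and any $v_{\mathcal N}\in\mathcal R_{\mathcal N}$ otherwise. ∎

### E. Complexity and discussion

From now on all data are rational and written in binary. The *input size* is the size of $\mathcal P$, including its $k$ cost functions. A *linear description* of a set is a system of linear inequalities whose solution set projects onto it. We assume that a correct strategy exists, which can be checked using (2).

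**Theorem 2.** Let $1/\epsilon$ be a positive integer.

(a) The probability in Theorem 1(d) is computable exactly in polynomial time. So is the optimal ACPC when $k=1$.

(b) If the cost is shared, one can compute a linear description of a set $\tilde{\mathcal V}$ with
$$(1+\epsilon)\mathcal V\subseteq\tilde{\mathcal V}\subseteq\mathcal V$$
in time polynomial in the input size and $\log(1/\epsilon)$. Here $k$ is arbitrary.

(c) For fixed $k$ and arbitrary non-negative costs, one can compute a linear description of a set $\tilde{\mathcal V}$ with
$$(1+\epsilon)\mathcal V+\epsilon\subseteq\tilde{\mathcal V}\subseteq\mathcal V$$
in time polynomial in the input size and $1/\epsilon$.

*Proof.* (a) Run Algorithm 1 on each MAEC and optimize over (2). For $k=1$, Proposition 2 gives $\mathcal R_{\mathcal N}=[v_{\mathcal N},\infty)$, where $v_{\mathcal N}$ is the least value of $g_1\cdot x$ over flows with $c_1\cdot x=1$. Minimize $\sum q_{\mathcal N}v_{\mathcal N}$ over $\mathcal Q$.

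(b) Write $g$ for the cost. Let $Y_{\mathcal N}$ be the set of flows on $\mathcal N$ with $g\cdot x\le1$, and fix a rational positive flow $x^\circ_{\mathcal N}\in Y_{\mathcal N}$. Let $I_{\mathcal N}$ be the set of tasks $i$ such that $c_i\cdot x=0$ for every flow of cost zero. Both $x^\circ_{\mathcal N}$ and $I_{\mathcal N}$ are found by linear programming. We claim that
$$\mathcal R_{\mathcal N}=\{v\ge0:\ \text{some }x\in Y_{\mathcal N}\text{ has }v_i\,(c_i\cdot x)\ge1\text{ for all }i\in I_{\mathcal N}\}.\tag{7}$$

The recession directions of $Y_{\mathcal N}$ have cost zero. So its image under $x\mapsto(c_i\cdot x)_{i\in I_{\mathcal N}}$ is a polytope, and the right side of (7) is closed. It is upward closed and contains $r(x)$ for each positive flow $x$: either $x$ can be scaled to cost 1, or it has cost zero and $I_{\mathcal N}=\emptyset$. This proves one inclusion.

For the other, take $v$ and $x$ as on the right side. Let $x'$ be a flow of cost zero with $c_i\cdot x'>0$ for all $i\notin I_{\mathcal N}$. The positive flow $(1-\delta)x+\delta x^\circ_{\mathcal N}+x'/\delta$ has cost at most 1. Its $i$-th ratio is at most $v_i/(1-\delta)$ for $i\in I_{\mathcal N}$, and tends to zero with $\delta$ for the other $i$. This proves (7).

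In particular $\mathcal R_{\mathcal N}$ is convex. Scaling each flow by $q_{\mathcal N}$ in (6), we find that $v\in\mathcal V$ if and only if there are $q\in\mathcal Q$ and flows $x_{\mathcal N}$ with
$$g\cdot x_{\mathcal N}\le q_{\mathcal N},\qquad v_i\ge\sum_{\mathcal N:\,i\in I_{\mathcal N}}\frac{q_{\mathcal N}^2}{c_i\cdot x_{\mathcal N}}.\tag{8}$$
A term is zero if $q_{\mathcal N}=0$, and infinite if only its denominator vanishes. Thus $\mathcal V$ has an exact second-order cone description.

We linearize (8) by repeated folding, following the idea of [5] in the rational form suggested by [22]. For $t>0$ and $m\ge1$, consider numbers $\zeta_0,\dots,\zeta_m$ with
$$|2\zeta_{j-1}-t|\le\zeta_j\le t\quad(1\le j\le m),\qquad\Lambda=\zeta_0-\sum_{j=1}^m4^{-j}(t-\zeta_j).\tag{9}$$
All $\zeta_j$ lie in $[0,t]$. With $h(\zeta)=\zeta(t-\zeta)/t$,
$$h(\zeta_{j-1})=\frac{t^2-(2\zeta_{j-1}-t)^2}{4t}\ge\frac{t^2-\zeta_j^2}{4t}=\frac{h(\zeta_j)+t-\zeta_j}4.$$
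Iterating gives $\Lambda\ge\zeta_0^2/t+4^{-m}h(\zeta_m)$, with equality when $\zeta_j=|2\zeta_{j-1}-t|$ for all $j$. So for each $\zeta_0\in[0,t]$, the least possible $\Lambda$ lies between $\zeta_0^2/t$ and $\zeta_0^2/t+4^{-m}t$. For $t=0$, (9) forces all $\zeta_j$ and $\Lambda$ to vanish.

By linear programming, compute $\Gamma\ge1$ such that $c_i\cdot x^\circ_{\mathcal N}\ge1/\Gamma$ and $c_i\cdot x\le\Gamma$ for all $\mathcal N$, $i\in I_{\mathcal N}$ and $x\in Y_{\mathcal N}$. Put $\delta=\epsilon/3$ and $B=\Gamma/\delta$, and take the least $m$ with $4^m\ge(B\Gamma)^2/\delta$. Replace each term of (8) by $B\Lambda$, using a separate copy of (9) with
$$\zeta_0=q_{\mathcal N},\qquad t=B\,(c_i\cdot x_{\mathcal N}).$$
This is a linear system of the required size. No term has decreased, so its projection $\tilde{\mathcal V}$ lies in $\mathcal V$.

Conversely, take a solution of (8) and replace $x_{\mathcal N}$ by $(1-\delta)x_{\mathcal N}+\delta q_{\mathcal N}x^\circ_{\mathcal N}$. Each term grows by a factor of at most $1/(1-\delta)$, and now $q_{\mathcal N}\le t\le B\Gamma q_{\mathcal N}$. For $q_{\mathcal N}>0$ this gives $4^{-m}t\le\delta q_{\mathcal N}^2/t$. The total factor is at most $(1+\delta)/(1-\delta)\le1+\epsilon$.

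(c) We use a geometric grid, as in [17], after bounding its range. Put $\delta=\epsilon/2$. For a set $J$ of tasks and non-negative multiples $u_i$ of $\delta$, consider the linear system
$$x\text{ is a flow on }\mathcal N,\qquad x\ge1,\qquad g_i\cdot x\le u_i\,(c_i\cdot x)\quad(i\in J).\tag{10}$$
A feasible linear system has a solution of polynomial bit length. So we can compute integers $1=B_0<B_1<\dots<B_{k+1}$ with the following property. If (10) is feasible and all $u_i\le B_j+1$, then it has a solution all of whose $k$ ratios are at most $B_{j+1}$. Since $k$ is fixed, $B=B_{k+1}$ has polynomial bit length.

Let $v\in\mathcal R_{\mathcal N}$. One of the $k+1$ intervals $(B_j,B_{j+1}]$ contains no coordinate of $v$. Put $J=\{i:v_i\le B_j\}$, and let $u_i$ be the multiple of $\delta$ in $(v_i,v_i+\delta]$. Then (10) is feasible by Definition 4. The solution just described satisfies $r(x)\le v+\delta$ and $r(x)\le B$.

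Round each coordinate of $r(x)$ up to the grid $\{\delta(1+\delta)^l:l\ge0\}$, truncated at its first value above $B$. The result lies in $\mathcal R_{\mathcal N}$ and is at most $(1+\delta)(v+\delta)\le(1+\epsilon)v+\epsilon$.

There are polynomially many grid vectors, and Algorithm 1 finds the set $U_{\mathcal N}$ of those in $\mathcal R_{\mathcal N}$. By (6), the following system describes a suitable $\tilde{\mathcal V}$:
$$q\in\mathcal Q,\qquad\lambda\ge0,\qquad\sum_{u\in U_{\mathcal N}}\lambda_{\mathcal N,u}=q_{\mathcal N},\qquad v\ge\sum_{\mathcal N}\sum_{u\in U_{\mathcal N}}\lambda_{\mathcal N,u}\,u.\qquad∎$$

In (b) and (c), a solution of the linear system supplies the distribution $q$ and the points of the sets $\mathcal R_{\mathcal N}$ from which Theorem 1 builds a strategy.

We turn to lower bounds. Call an MDP *cyclic* if its states are all reachable and are divided into layers $0,\dots,\ell-1$, where layer 0 is $\{s_{init}\}$ and every transition leads to the next layer modulo $\ell$. Such an MDP is an EC. Let $X$ be the polytope of its flows that have mass 1 in each layer.

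**Proposition 5.** Consider a cyclic MDP and rational affine functions $a_i,d_i$ of its masses $x(s)$, for $1\le i\le k$. Suppose that each $d_i$ has non-negative coefficients and a positive constant term. In polynomial time one can construct a number $K$ and an instance with $k$ tasks and $\varphi=true$ such that
$$\min_{C\text{ correct}}\sum_iV_i(C)=kK+\min_{x\in X}\sum_i\frac{a_i(x)}{d_i(x)}.$$
If the constant terms of the $d_i$ are at least 1, and the coefficients and constant terms of the $a_i$ are $O(1)$, then $K=O(\ell)$.

*Proof.* On $X$ we have $\sum_sx(s)=\ell$. Spreading the constant terms evenly over the states gives $a_i(x)=\sum_sa_i(s)x(s)$ and $d_i(x)=\sum_sd_i(s)x(s)$, with all $d_i(s)>0$. Let $K$ be the least non-negative integer with $a_i(s)+Kd_i(s)\ge0$ for all $i$ and $s$. It obeys the stated bound. Choose a rational $\gamma>0$ with $\gamma\sum_id_i(s)<1$ for all $s$.

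Replace each state $s$ by copies $s^0,\dots,s^k$ with the same actions. A transition into $s$ enters $s^i$ with probability $\gamma d_i(s)$ for $i\ge1$, and enters $s^0$ otherwise. Label $s^i$ with $\pi_i$. On all copies of $s$, set $g_i=\gamma(a_i(s)+Kd_i(s))$.

The new MDP is a single MAEC. Summing over copies maps its flows onto the old flows, and the mass of $s^i$ is $\gamma d_i(s)x(s)$. Hence $r_i=K+a_i(x)/d_i(x)$. These functions are continuous on $X$, and positive flows are dense. Now apply Theorem 1(a). ∎

Let SUM be the problem of deciding whether some correct strategy has $\sum_iV_i(C)$ at most a given rational number. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals.

**Theorem 3.** With separate cost functions, the following hold. All lower bounds hold already for $\varphi=true$.

(a) SUM is NP-hard for $k=2$. Unless $\mathrm P=\mathrm{NP}$, the running time in Theorem 2(c) cannot be made polynomial in $\log(1/\epsilon)$, even for $k=2$.

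(b) Unless $\mathrm P=\mathrm{NP}$, Theorem 2(c) fails when $k$ is part of the input.

(c) When $k$ is part of the input, SUM is $\exists\mathbb R$-complete.

*Proof.* (a) Matsui [15] proved hardness of multiplicative and fractional programs over general polytopes by enforcing integrality with a single square. We use the same idea, but must realize it within the flows of an MDP.

Take an instance of Subset Sum [13], with positive integers $\omega_1,\dots,\omega_m$ and target $T$. Put
$$W=\sum_j\omega_j,\qquad\delta=\frac1{8W},\qquad\beta=\frac{\delta^2}4,\qquad M=(2/\delta)^m.$$
The cyclic MDP generates bits $1,\dots,m$ in turn, using two layers per bit, and then returns to the start. Bit 0 equals 0. If bit $j-1$ equals 1, then with probability $\delta$ the process enters a state where bit $j$ is set by a fair coin. In all other cases it enters a single state where the controller sets bit $j$.

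Let $p_j$ be the mass of the state "bit $j$ equals 1", with $p_0=0$. Let $u_j$ be the proportion in which the controller chooses 1. The flows in $X$ correspond to the vectors $u\in[0,1]^m$, and
$$2p_j-1=(2u_j-1)(1-\delta p_{j-1}).$$
Hence $|p_j-u_j|\le\delta/2$. Squaring gives
$$p_j(1-p_j)=u_j(1-u_j)(1-\delta p_{j-1})^2+(\tfrac\delta2-\beta)p_{j-1}+\beta p_{j-1}(1-p_{j-1}).$$
Multiply by $\beta^{m-j}$ and sum over $j$. We obtain
$$\Pi:=\sum_j\beta^{m-j}u_j(1-u_j)(1-\delta p_{j-1})^2=H-p_m^2,$$
where $H=p_m-(\frac\delta2-\beta)\sum_j\beta^{m-j}p_{j-1}$ is linear in the masses.

Put $Z=\sum_j\omega_jp_j-T$ and
$$a_1=Z-Mp_m,\qquad d_1=1,$$
$$a_2=M^2H-(T+1)a_1-\tfrac1{16},\qquad d_2=Z+Mp_m+T+1.$$
These functions satisfy the hypotheses of Proposition 5, and
$$\frac{a_1}{d_1}+\frac{a_2}{d_2}=\frac{Z^2+M^2\Pi-1/16}{d_2},\qquad1\le d_2\le W+M+1.\tag{11}$$

If a subset has sum $T$, take its indicator vector as $u$. Then $\Pi=0$ and $|Z|\le1/16$, so (11) is below $-1/(32(W+M+1))$.

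Conversely, suppose that (11) is non-positive for some $u$. Then $|Z|\le1/4$ and $M^2\Pi\le1/16$. Let $\bar u_j$ be an integer nearest to $u_j$. We have
$$M^2\beta^{m-j}\ge1/\beta,\qquad(1-\delta p_{j-1})^2\ge1/2,\qquad u_j(1-u_j)\ge|u_j-\bar u_j|/2.$$
So $|u_j-\bar u_j|\le\beta/4\le\delta/2$. Therefore $|\sum_j\omega_j\bar u_j-T|\le1/4+W\delta<1$, and $\bar u$ solves the instance.

This proves NP-hardness. The threshold $2K$ and the gap both have polynomial bit length. Minimizing $v_1+v_2$ over $\tilde{\mathcal V}$, for an $\epsilon$ of polynomial bit length, would thus decide the instance.

(b) Use the cyclic MDP in which the controller freely sets $m$ bits in turn, one per layer. The masses $p_1,\dots,p_m$ of the value 1 range over $[0,1]^m$. Take an instance of positive 1-in-3 SAT, which is NP-complete [13]. Add the terms
$$\frac{p_j}{1+p_j}-\frac{p_j}2=\frac{p_j(1-p_j)}{2(1+p_j)}\qquad\text{and}\qquad\frac d2+\frac2d-2=\frac{(d-2)^2}{2d},$$
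the first for each variable and the second for each clause. Here $d$ is 1 plus the sum of the three variables of the clause. For a satisfiable instance the minimum is zero.

For an unsatisfiable instance it is at least $1/32$. Indeed, a variable in $[1/6,5/6]$ contributes at least $5/144$. If there is no such variable, rounding violates some clause, and that clause has $|d-2|\ge1/2$ and $d\le4$. Since $K=O(m)$ in Proposition 5, an inverse polynomial $\epsilon$ separates the two cases.

(c) By Proposition 2, membership in $\mathcal R_{\mathcal N}$ has an existential formula of polynomial size. The formula guesses the at most $k$ flows and sets $J$ of an accepting execution of Algorithm 1. By (6) and Carathéodory's theorem, SUM is in $\exists\mathbb R$.

For hardness we use the following $\exists\mathbb R$-complete problem [1]: decide whether a system of equations of the forms
$$\xi=1,\qquad\xi+\eta=\chi,\qquad\xi\eta=1$$
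has a solution with all variables in $[1/2,2]$. Use the MDP of (b), and represent the variables as $\frac12+\frac32p_j$.

An equation of either of the first two forms equates two positive affine functions $d$ and $d'$. Assign to it the term $d/d'+d'/d-2=(d-d')^2/(dd')$. To an equation $\xi\eta=1$, assign the left side of the identity
$$\eta-\frac\xi6+\frac{4\eta+2}{\xi+2}+\frac{\xi+2}{4\eta+2}-\frac{9\eta+3}{\xi+3}-\frac{\xi+3}{9\eta+3}=\frac{(6\eta-\xi)(\xi\eta-1)^2}{(\xi+2)(\xi+3)(2\eta+1)(3\eta+1)},$$
which is verified by clearing denominators. On the domain, $6\eta-\xi\ge1$.

Every term is therefore non-negative and vanishes exactly when its equation holds. The sum of the terms has the form required by Proposition 5. Its minimum over the compact domain is zero if and only if the system is solvable. ∎

## V. Case Study

A robot at a base repeatedly chooses one of two sites, moves there, and returns. All moves are deterministic, $\varphi=true$, and there is one MAEC $\mathcal N$. Up to scaling, a positive flow is given by the fraction $u\in(0,1)$ of trips made to site 2. Put $t=u/(1-u)$. Costs not mentioned below are zero.

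*Shared cost.* Let $\pi_i$ hold at site $i$. Let site 1 cost 1 and site 2 cost $a>0$. Then $r=(1+at,\ a+1/t)$, and the least value of $V_1+V_2$ is $(1+\sqrt a)^2$. So the optimum can be irrational for rational data, unlike for one task.

If an initial random move selects uniformly among copies with parameters $a_1,\dots,a_m$, the optimum is $\frac1m\sum_j(1+a_j+2\sqrt{a_j})$. Deciding SUM exactly with a shared cost is thus at least as hard as comparing a sum of square roots with an integer.

*Two time scales.* Keep these labels and $g_1$, but let $g_2$ charge only the cost $a$ at site 2. Then $r=(1+at,\ a)$, and the least achievable vector is $(1,a)$. No positive flow has these ratios. The strategy of Proposition 4 achieves the vector by visiting site 2 infinitely often with frequency zero.

The linear constraints $g_i\cdot x\le v_i\,(c_i\cdot x)$ on limit frequencies would wrongly admit $(1,0)$, through the flow $u=0$. Algorithm 1 rejects this vector in its second iteration.

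*A necessary lottery.* Let $\pi_1$ hold at the base, and let $\pi_2$ hold at the base and at site 2. Let $g_i$ charge 1 at site $i$. Then $r=(1-u,\ u/(1+u))$. Choosing one site forever by a fair coin achieves $(1/2,1/4)$.

Every point of $\mathcal R_{\mathcal N}$ with $v_1\le1/2$ has $v_2\ge1/3$. By Theorem 1(d), no strategy meets both bounds $(1/2,1/4)$ along its run with positive probability. A deterministic strategy has only one run here, so it cannot achieve this vector. Hence the convex hull in (6) and the lottery in Theorem 1(b) are both needed.

## VI. Conclusion

We have extended the optimality theorem of [20] from one surveillance task to any number, for finite MDPs with non-negative costs. The main step is to approximate the counts along a run by a flow with vanishing relative error, which also covers tasks of frequency zero. With a shared cost, the problem is convex and can be approximated to high precision in time polynomial in the size of the product. With separate costs, it has an approximation scheme for each fixed number of tasks, but its exact version is NP-hard for two tasks and $\exists\mathbb R$-complete in general. As in [20], the optimal strategies may use infinite memory.
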